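# Risk Aversion and the Amount of Side Information a Regularized Portfolio Can Use

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how an investor's attitude to risk affects the number of features she can use before the in-sample certainty equivalent of her regularized portfolio becomes misleading. Let $p$ be the number of features, $\lambda$ the penalty and $n$ the sample size. For Lipschitz utilities satisfying Arrow's hypotheses on risk aversion, we determine the worst-case overstatement up to a constant factor and show that no other confidence bound improves on it. For power utility on gains with relative risk aversion $\eta$, the overstatement vanishes uniformly over markets if and only if $p/\lambda=o(n^{(1+\eta)/(2+\eta)})$. The known $\sqrt n$ threshold is thus the risk-neutral end of a scale that extends to $n$. As the hypotheses are removed one at a time, the exact threshold for the whole class of investors becomes $\sqrt n$, then $n^{1/3}$, then a constant. For exponential utility it is of order $\ln^2 n$, with a constant that we identify.

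**KEYWORDS**
Portfolio optimization; Certainty equivalent; Risk aversion; Generalization bound

## 1. Introduction

Since Pratt (1964) and Arrow (1971), investors have been compared through their coefficients of absolute and relative risk aversion. Arrow argued that the first should decrease with wealth and the second should increase. These hypotheses describe how an investor acts when the distribution of returns is known. We show that they also govern how far she can trust a backtest when it is not.

Our starting point is Bazier-Matte and Delage (2018), who add a ridge penalty to the parametric portfolio policies of Brandt et al. (2009). They measure out-of-sample performance by a certainty equivalent (CE), and conclude that the in-sample CE overstates it by $O(p/(\lambda\sqrt n))$. The curvature of the utility plays no part in this rate. Curvature has two opposing effects, however. It restrains the investor's positions, and it lowers her marginal utility, so that a small error in expected utility becomes a large error in CE. Does a more risk-averse investor therefore need less data, or more? We make four contributions.

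(1) Under Arrow's hypotheses, we prove matching finite-sample upper and lower bounds on the overstatement. The rate is set by the investor's risk tolerance at one explicit level of return. The lower bound applies to every method of certifying out-of-sample performance.

(2) We deduce exactly how fast $p/\lambda$ may grow. Within this class, greater aversion to risk on gains can only help. The threshold is $\sqrt n$ for a risk-neutral investor, $n^{2/3}$ for logarithmic gains and $n$ for exponential gains.

(3) We find the exact thresholds when the hypotheses are dropped. In particular, under the assumptions of Bazier-Matte and Delage alone, no unbounded growth of $p/\lambda$ is safe for all investors.

(4) We locate the threshold for an investor who is exponential on losses as well as gains, and extend the results to several assets and to kernels.

The closest general tools come from algorithmic stability (Bousquet and Elisseeff 2002; Klochkov and Zhivotovskiy 2021). Nguyen-Cung and Nguyen (2026a,b) recently obtained the optimal bounds for uniformly stable algorithms, including a variance-sensitive version. These control expected utility. As we explain in Section 5, converting them to a CE gives the wrong exponent whenever $\eta>1$. We replace the largest marginal utility by the average one, in the spirit of the optimistic rates of Srebro et al. (2010), and then use the optimality conditions to compare that average with the marginal utility at the CE.

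In finance, Rokhlin (2020) and Bartl and Mendelson (2021) give finite-sample guarantees for utility maximization. Bartl and Tangpi (2020) and Ghosh et al. (2024) study optimized certainty equivalents, which, unlike the CE, are always translation equivariant. Lamoureux and Zhang (2021) observe empirically that training with a more concave utility reduces overfitting in parametric policies. Besbes and Rieger (2026) show that risk aversion changes learning rates for the newsvendor, under a criterion that treats the sample itself as a risk. To our knowledge, none of this work relates the admissible dimension to the Arrow–Pratt coefficients.

Section 2 presents the model. Sections 3 and 4 give the out-of-sample and suboptimality bounds, and Section 5 the thresholds. Sections 6 and 7 contain extensions, and Section 8 concludes. Proofs are in the appendix.

## 2. Model and Assumptions

An investor observes side information $X\in\mathbb R^p$ and places a proportion $q^TX$ of her wealth in an asset with excess return $R$. The law $F$ of $(X,R)$, which we call the market, is unknown. Given $n$ independent observations with empirical law $\hat F$, she uses the solution $\hat q$ of

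$$\underset{q\in\mathbb R^p}{\text{maximize}}\quad \mathbb E_{\hat F}[u(R\,q^TX)]-\lambda\|q\|_2^2. \tag{1}$$

Write $\mathrm{CE}(q;F):=u^{-1}(\mathbb E_F[u(R\,q^TX)])$. We study the overstatement

$$\Gamma:=\mathrm{CE}(\hat q;\hat F)-\mathrm{CE}(\hat q;F).$$

The first two assumptions are those of Corollary 1 in Bazier-Matte and Delage (2018).

**Assumption 1.** *Almost surely, $|R|\le\bar r$ and $\|X\|_2\le\xi\sqrt p$.*

**Assumption 2.** *The utility $u$ is concave, strictly increasing and $\gamma$-Lipschitz, with $u(0)=0$ and right derivative $1$ at $0$.*

The dimension and the penalty will enter only through

$$\kappa:=\frac{\bar r^2\xi^2p}{2\lambda}.$$

Under these assumptions, Bazier-Matte and Delage bound the overstatement of expected utility by a multiple of $\gamma^2\kappa\sqrt{\ln(1/\delta)/n}$, with probability $1-\delta$. They then divide by the marginal utility at $\mathrm{CE}(\hat q;\hat F)$. The following example shows that this divisor cannot be treated as a constant.

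**Example.** Let $u$ be differentiable, and suppose that all observations equal one pair $(x,\bar r)$ with $\|x\|_2=\xi\sqrt p$. The in-sample return is then the unique $L=L(\kappa)>0$ with

$$L=\kappa\,u'(L). \tag{2}$$

The divisor is $L/\kappa$. It tends to zero as $\kappa\to\infty$ for every sublinear utility.

The remaining assumptions concern the absolute risk aversion $A:=-u''/u'$.

**Assumption 3.** *The utility is differentiable and $\ln u'$ is $\alpha$-Lipschitz for some $\alpha>0$, so that $0\le A\le\alpha$ almost everywhere.*

**Assumption 4.** *The function $A(y)$ is non-increasing on $(0,\infty)$.*

**Assumption 5.** *The function $yA(y)$ is non-decreasing on $(0,\infty)$.*

The last two are Arrow's hypotheses, imposed on gains only. Assumption 5 holds whenever the relative risk aversion $(1+y)A(y)$ at wealth $1+y$ is non-decreasing. Linear, power, logarithmic and exponential utilities of wealth satisfy Assumptions 2–5 once they are continued linearly below some non-positive level of return in their domain.

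Throughout, $0<\delta\le1/4$ and $\ell:=\ln(1/\delta)$. The letter $C$ denotes a sufficiently large absolute constant, which may change from line to line.

## 3. Out-of-sample performance bounds

We begin with a bound that depends on the market only through the sample. Let $\hat\sigma$ be the standard deviation of $u(R\,\hat q^TX)$ under $\hat F$, and let $\hat g:=\mathbb E_{\hat F}[u'(R\,\hat q^TX)]$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $n\ge C\gamma(1+\alpha\kappa)\ell$. With probability at least $1-\delta$,*

$$\Gamma\le\frac{C}{u'(\mathrm{CE}(\hat q;\hat F))}\left[\hat\sigma\sqrt{\frac\ell n}+\frac{\gamma\kappa\ell}{n}\Big(\hat g+\frac{\gamma\ell}{n}\Big)\right].$$

When the divisor is small, so are $\hat\sigma$ and $\hat g$, and Arrow's hypotheses determine the balance exactly. Define

$$\tau=\tau(\kappa):=\min\{L,\ 1/A(L)\},$$

the risk tolerance at $L$, capped at $L$. Let $G_n(\delta)$ be the smallest $t\ge0$ such that $\mathbb P(\Gamma>t)\le\delta$ in every market satisfying Assumption 1. Call a statistic $\underline{\mathrm{CE}}$ a *certificate* if $\mathbb P(\underline{\mathrm{CE}}>\mathrm{CE}(\hat q;F))\le\delta$ in every such market.

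**Theorem 2.** *Suppose that Assumptions 2–5 hold, $\alpha\kappa\ge1$ and $n\ge C\gamma\alpha^2\kappa\tau\ell$. Then*

$$\frac1C\sqrt{\frac{\kappa\tau\ell}{\gamma n}}\ \le\ G_n(\delta)\ \le\ C\sqrt{\frac{\gamma\kappa\tau\ell}{n}}. \tag{3}$$

*Moreover, there is a market in which every certificate falls short of $\mathrm{CE}(\hat q;F)$ by at least the left-hand side of (3), with probability at least $1/6$.*

The condition on $n$ says only that the upper bound is at most a fixed multiple of $1/\alpha$. The last statement shows that neither cross-validation nor a distributionally robust evaluation can improve the worst-case rate.

The upper bound rests on two deterministic facts. Increasing relative risk aversion implies that, for a given in-sample CE, the largest position is taken on a riskless sample. Decreasing absolute risk aversion then limits how much utility can lie above the CE, and hence how much can lie below it. The lower bound uses a market with a rare crash, whose frequency the sample underestimates.

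## 4. Suboptimality performance bounds

The product $\kappa\tau$ also controls the comparison with other policies.

**Theorem 3.** *Under Assumption 1 and the hypotheses of Theorem 2, with probability at least $1-\delta$, every $q\in\mathbb R^p$ satisfies*

$$\mathrm{CE}(\hat q;F)\ge\mathrm{CE}(q;F)-\frac{\lambda\|q\|_2^2}{u'(\mathrm{CE}(q;F))}-\frac{C\alpha\gamma\kappa\tau\ell}{n}.$$

The first correction is the bias caused by the penalty. The second is the estimation error, which is proportional to the square of the upper bound in (3). No optimal unregularized policy needs to exist.

## 5. Big data thresholds

Fix $\bar r$, $\xi$ and $u$, and let $p$ and $\lambda$ depend on $n$. We call this design *safe* for $u$ if $\sup_F\mathbb P(\Gamma>\varepsilon)\to0$ for every $\varepsilon>0$, where $F$ ranges over the markets satisfying Assumption 1.

**Corollary 1.** *Under Assumptions 2–5, a design is safe if and only if $\kappa\,\tau(\kappa)=o(n)$.*

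Within this class, raising $A$ pointwise on gains lowers both $L$ and $1/A(L)$. A design that is safe for one investor is therefore safe for every more risk-averse one.

**Example.** Let $u(y)=y$ on losses. If $u'(y)=(1+y)^{-\eta}$ on gains, then $L$ and $\tau$ are both of order $\kappa^{1/(1+\eta)}$. If $u'(y)=e^{-\alpha y}$ on gains, then $\tau=1/\alpha$ for large $\kappa$. In the range of Theorem 2, with $\delta$ fixed and $\kappa$ large, we obtain the following.

| Utility on gains | Order of $G_n$ | Safe if and only if |
|---|---|---|
| linear | $\kappa/\sqrt n$ | $p/\lambda=o(n^{1/2})$ |
| logarithmic | $\kappa^{3/4}/\sqrt n$ | $p/\lambda=o(n^{2/3})$ |
| power, with coefficient $\eta$ | $\kappa^{(2+\eta)/(2+2\eta)}/\sqrt n$ | $p/\lambda=o(n^{(1+\eta)/(2+\eta)})$ |
| exponential | $\sqrt{\kappa/n}$ | $p/\lambda=o(n)$ |

The last row is the type of utility used in the experiments of Bazier-Matte and Delage. Once the divisor $L/\kappa$ is included, their bound covers $p/\lambda$ only up to $n^{1/4}$ there, ignoring logarithms. Even an optimal uniform-stability bound contains a term of order $\kappa/n$, which becomes $\kappa^2/(Ln)$ after division. This stops at $\sqrt{n\ln n}$ in the last row. In the third row it stops at $n^{(1+\eta)/(1+2\eta)}$, which is below the true threshold for all $\eta>1$.

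We next determine what remains without Arrow's hypotheses.

**Theorem 4.** *A design is safe for every utility satisfying*

*(i) Assumption 2, if and only if $p/\lambda=O(1)$;*

*(ii) Assumptions 2 and 3, if and only if $p/\lambda=O(n^{1/3})$;*

*(iii) Assumptions 2, 3 and 4, if and only if $p/\lambda=o(n^{1/2})$.*

*When the condition in (i) or (ii) fails, the counterexample can be taken to be one fixed, continuously differentiable, sublinear utility, together with markets that have no linear arbitrage.*

Part (i) does not contradict the displayed inequality in Corollary 1 of Bazier-Matte and Delage, which contains the divisor. It shows that reading that inequality as a uniform $O(p/\sqrt n)$ rate requires a further hypothesis. By part (iii), bounded and decreasing absolute risk aversion restores the $\sqrt n$ threshold.

## 6. Extension to exponential losses

The utility $u(y)=(1-e^{-\alpha y})/\alpha$ on the whole line is not Lipschitz. Since the constants in Theorem 2 are absolute, we can still treat it by truncation.

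**Theorem 5.** *For this utility, a design is safe if $\limsup_n\alpha\kappa/\ln^2n<e$. It is not safe if $\alpha\kappa\ge e\ln^2n$ for infinitely many $n$.*

The critical dimension is thus $2e\lambda\ln^2n/(\alpha\bar r^2\xi^2)$. Two investors who agree on all lotteries over gains can have thresholds of order $n$ and $\ln^2n$.

## 7. Extension to multiple assets and kernels

The upper bounds use only that the portfolio return is the inner product of the decision with a bounded random vector in a separable Hilbert space. The lower bounds use only multiples of one vector of maximal norm.

In the model of Brandt et al. (2009) with $d$ assets, each satisfying Assumption 1, this vector is $(\sum_jR_jX_j,R_1,\dots,R_d)$. Its norm is largest when the assets are identical. All our results therefore hold with

$$\kappa=\frac{\bar r^2(d^2p\xi^2+d)}{2\lambda},$$

where conditions on $p/\lambda$ are read as conditions on $\kappa$. This determines the tightness of the out-of-sample rate $pd^2/\sqrt n$, which Bazier-Matte and Delage left open. The rate is exact for a risk-neutral investor (take $\alpha=1/\kappa$ in Theorem 2), and it is too large by a power of $pd^2$ in the other rows of the table when $\eta>0$.

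For a radial basis function kernel the results hold with $\kappa=\bar r^2/(2\lambda)$, and they say how fast the penalty may vanish.

## 8. Discussion

The amount of data needed to trust an in-sample CE depends on the investor, and the dependence is in the exponent. Under Arrow's hypotheses, risk aversion on gains reduces the requirement. Irregular risk aversion, or exponential aversion to large losses, can increase it greatly.

These are worst-case statements. Our hard markets vary with $n$, have perfectly correlated features and are close to admitting arbitrage. Restrictions on the covariance of the features may allow more of them. A reliable backtest also does not imply a nearly optimal policy, because the bias in Theorem 3 remains. Finally, the two sides of (3) differ by a factor $\gamma$, and we do not claim that Theorem 3 is sharp.

## References

Arrow KJ. 1971. Essays in the theory of risk-bearing. Markham.

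Bartl D, Mendelson S. 2021. On Monte-Carlo methods in convex stochastic optimization. arXiv:2101.07794.

Bartl D, Tangpi L. 2020. Non-asymptotic convergence rates for the plug-in estimation of risk measures. arXiv:2003.10479.

Bazier-Matte T, Delage E. 2018. Generalization bounds for regularized portfolio selection with market side information. Les Cahiers du GERAD G-2018-77.

Besbes O, Rieger A. 2026. Beyond expected profit: How risk aversion alters learning in the data-driven newsvendor. arXiv:2611.04310.

Bousquet O, Elisseeff A. 2002. Stability and generalization. Journal of Machine Learning Research. 2:499–526.

Brandt MW, Santa-Clara P, Valkanov R. 2009. Parametric portfolio policies: Exploiting characteristics in the cross-section of equity returns. Review of Financial Studies. 22(9):3411–3447.

Campi MC, Garatti S. 2008. The exact feasibility of randomized solutions of uncertain convex programs. SIAM Journal on Optimization. 19(3):1211–1230.

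Ghosh A, Prashanth LA, Jagannathan K. 2024. Concentration bounds for optimized certainty equivalent risk estimation. arXiv:2405.20933.

Klochkov Y, Zhivotovskiy N. 2021. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. In: Advances in Neural Information Processing Systems.

Lamoureux CG, Zhang H. 2021. An empirical assessment of characteristics and optimal portfolios. arXiv:2104.12975.

Maurer A, Pontil M. 2009. Empirical Bernstein bounds and sample variance penalization. In: Conference on Learning Theory.

Nguyen-Cung T, Nguyen BT. 2026a. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870.

Nguyen-Cung T, Nguyen BT. 2026b. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677.

Pinelis I. 1994. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability. 22(4):1679–1706.

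Pratt JW. 1964. Risk aversion in the small and in the large. Econometrica. 32:122–136.

Srebro N, Sridharan K, Tewari A. 2010. Smoothness, low noise and fast rates. In: Advances in Neural Information Processing Systems.

## 9. Appendix

Set $Z:=RX/(\bar r\xi\sqrt p)$ and $\theta:=\bar r\xi\sqrt p\,q$, so that $\|Z\|\le1$. Write $P$ for expectation over $Z$ and $P_N$ for the average over the first $N$ observations. Let $\theta_N$ maximize

$$J_N(\theta):=P_Nu(\langle\theta,Z\rangle)-\frac{\|\theta\|^2}{2\kappa}.$$

Problem (1) is the case $N=n$. Define $J$ and its maximizer $\theta_*$ in the same way, with $P$ in place of $P_N$.

We use two reductions. First, any scalar $Z\in[-1,1]$ can be realized in any dimension: take $X=\xi S(1,\dots,1)$ and $R=\bar rSZ$, with $S$ an independent random sign. This market has no linear arbitrage if $Z$ takes both signs.

Second, for $\kappa'\le\kappa$, the problem with data $(\kappa',Z)$ has the same portfolio returns as the one with data $(\kappa,\sqrt{\kappa'/\kappa}\,Z)$. We may therefore increase $\kappa$ when proving safety and decrease it when disproving safety.

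### 9.1. *Proof of Theorem 1*

We use two known inequalities. For i.i.d. copies of a Hilbert-valued $W$ with $\|W\|\le M$, and $r\ge2$, Theorem 4.1 of Pinelis (1994) gives

$$\big(\mathbb E\|(P_N-P)W\|^r\big)^{1/r}\le C\Big(\sqrt{rP\|W\|^2/N}+rM/N\Big). \tag{4}$$

For real $W$ with $|W|\le M$ and $n\ge2$, Theorem 4 of Maurer and Pontil (2009) gives, with probability at least $1-2e^{-k}$,

$$(P_n-P)W\le C\Big(\mathrm{sd}_n(W)\sqrt{k/n}+Mk/n\Big), \tag{5}$$

where $\mathrm{sd}_n$ is the empirical standard deviation.

Let $D(y,y_0):=u(y_0)+u'(y_0)(y-y_0)-u(y)\ge0$.

**Lemma 9.1.** *Under Assumptions 2 and 3,*

$$\max\{u'(y),u'(y_0)\}\le2\min\{u'(y),u'(y_0)\}+2\alpha D(y,y_0).$$

*Proof.* Let $M$ be the maximum and $\Delta:=|u'(y)-u'(y_0)|$. Between $y_0$ and $y$ the function $u'$ is $\alpha M$-Lipschitz, so $|u'(x)-u'(y_0)|\ge\Delta-\alpha M|x-y|$ there. Integrating gives $D\ge\Delta^2/(2\alpha M)$. Hence $\Delta\le M/2+\alpha D$, which is the claim. $\square$

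Let $k:=\lceil\ln(5/\delta)\rceil\le3\ell$. Define the following functions of $Z$:

$$Y_*:=\langle\theta_*,Z\rangle,\qquad g:=u'(Y_*),\qquad B_\theta:=D(\langle\theta,Z\rangle,Y_*).$$

Also put

$$\zeta_N:=(P_N-P)(gZ),\qquad\mu:=Pg+\frac{\gamma k}n,\qquad\omega:=\frac{\gamma\kappa\mu k}{n}.$$

Since $Pg^2\le\gamma Pg$, inequality (4) shows that for $N\ge n$ the $L^{2k}$ norms of $\|\zeta_N\|$ and $(P_N-P)g$ are at most $C\sqrt{\gamma\mu k/n}$. This quantity equals $C\sqrt{\omega/\kappa}$ and is at most $C\mu$.

*Step 1: the training sample.* The optimality condition for $\theta_*$ is $\theta_*=\kappa P(gZ)$. Consequently

$$J_N(\theta)-J_N(\theta_*)=\langle\zeta_N,\theta-\theta_*\rangle-P_NB_\theta-\frac{\|\theta-\theta_*\|^2}{2\kappa}. \tag{6}$$

The left side is non-negative at $\theta_N$, so

$$\|\theta_N-\theta_*\|\le2\kappa\|\zeta_N\|,\qquad P_NB_{\theta_N}\le\kappa\|\zeta_N\|^2/2. \tag{7}$$

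*Step 2: new observations.* We express the $k$-th moment of $PB_{\theta_n}$ through $k$ extra observations, a device used for violation probabilities by Campi and Garatti (2008).

Take $N=n+k$. Since $\nabla J_n(\theta_n)=0$, we have $\|\theta_n\|\le\gamma\kappa$ and $\|\nabla J_N(\theta_n)\|\le2\gamma k/n$. Strong concavity and the hypothesis on $n$ give

$$\|\theta_N-\theta_n\|\le\rho:=2\gamma\kappa k/n\le1/\alpha.$$

For $y$ within $\rho$ of $\langle\theta_N,Z\rangle$, Assumption 3 and Lemma 9.1 yield

$$|\partial_yD(y,Y_*)|=|g-u'(y)|\le2e(g+\alpha B_{\theta_N}).$$

It follows that $B_{\theta_n}\le W:=7B_{\theta_N}+6\rho g$ at every point of the unit ball.

The variables $W(Z_1),\dots,W(Z_N)$ are non-negative and exchangeable. By Maclaurin's inequality, the average of their products over all $k$-element subsets is at most $(P_NW)^k$. Therefore

$$\mathbb E(PB_{\theta_n})^k=\mathbb E\prod_{j=n+1}^NB_{\theta_n}(Z_j)\le\mathbb E\prod_{j=n+1}^NW(Z_j)\le\mathbb E(P_NW)^k\le(C\omega)^k.$$

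The last step uses (7) and the moment bounds above. By Markov's inequality, with probability at least $1-3e^{-k}$,

$$PB_{\theta_n}\le C\omega,\qquad\kappa\|\zeta_n\|^2\le C\omega,\qquad|(P_n-P)g|\le C\sqrt{\gamma\mu k/n}. \tag{8}$$

*Step 3: observable quantities.* Work on the event where (8) holds and (5) holds for $u(Y_*)$. Its probability is at least $1-\delta$. The overstatement of expected utility is

$$(P_n-P)u(\langle\theta_n,Z\rangle)=(P_n-P)u(Y_*)+\langle\zeta_n,\theta_n-\theta_*\rangle+(P-P_n)B_{\theta_n}.$$

Since $|u(Y_*)|\le\gamma\|\theta_*\|\le\gamma\kappa\mu$, this is at most $C\,\mathrm{sd}_n(u(Y_*))\sqrt{k/n}+C\omega$.

Lemma 9.1, (7) and (8) give

$$\hat g\le2P_ng+C\alpha\omega,\qquad P_ng\le2\hat g+C\alpha\omega.$$

By the hypothesis on $n$, each term $C\alpha\omega$ here is at most $\mu/4$. The first inequality and (8) show that $\hat g+P_ng\le C\mu$. Using $|u(y)-u(y')|^2\le\gamma(u'(y)+u'(y'))|y-y'|^2$, we obtain

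$$\mathrm{sd}_n(u(Y_*))\le\hat\sigma+C\|\theta_n-\theta_*\|\sqrt{\gamma\mu}\le\hat\sigma+C\omega\sqrt{n/k}.$$

The second inequality and (8) give $\mu\le2\hat g+\mu/2+C\gamma k/n$, so that $\mu\le C(\hat g+\gamma k/n)$.

The overstatement of expected utility is thus at most $C$ times the bracket in Theorem 1. By concavity it is at least $u'(\mathrm{CE}(\hat q;\hat F))\,\Gamma$. $\square$

### 9.2. *Proof of Theorem 2*

Let $Q$ be any law on the unit ball, and let $\theta$ maximize $Qu(\langle\theta,Z\rangle)-\|\theta\|^2/(2\kappa)$. Put

$$Y:=\langle\theta,Z\rangle,\quad s:=\|\theta\|,\quad c:=u^{-1}(Qu(Y)),\quad m:=u'(c),\quad T:=\frac{Q(u(c)-u(Y))_+}{m}.$$

**Lemma 9.2.** *Suppose that Assumptions 2 and 3 hold and $\alpha\kappa\ge1$.*

*(a) We have $0\le c\le s\le\kappa$, $T\le s$ and $s^2\le2\kappa u(s)$. Furthermore,*

$$\mathrm{Var}_Q\,u(Y)\le4\gamma smT,\qquad\frac s\kappa\le Qu'(Y)\le m(1+\alpha T),\qquad m\ge\frac1{3\alpha\kappa}.$$

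*(b) Under Assumption 4, $sT/m\le2\kappa^2$.*

*(c) Under Assumptions 4 and 5, $s/m\le\kappa$, $T\le3\tau$ and $\alpha\tau\ge1/2$.*

*Proof.* (a) Comparison with $\theta=0$, together with $|Y|\le s$, gives $s^2/(2\kappa)\le u(c)\le u(s)$. The optimality condition $\theta=\kappa Q[u'(Y)Z]$ gives $s\le\kappa Qu'(Y)$ and

$$s^2=\kappa\,Q[Yu'(Y)]. \tag{9}$$

As $Yu'(Y)\le s$, we get $s\le\kappa$.

The variable $u(Y)-u(c)$ has mean zero, so its positive and negative parts both have mean $mT$. Hence

$$T\le\frac{u(s)-u(c)}m\le s. \tag{10}$$

Its absolute value is at most $2\gamma s$, which gives the variance bound.

For $y<c$ we have $u'(y)-m=\int_y^cAu'\le\alpha(u(c)-u(y))$, while $u'(y)\le m$ for $y\ge c$. Thus $Qu'(Y)\le m(1+\alpha T)$. Finally, if $\alpha s\le1$ then $m\ge1/e$. Otherwise $s\le\kappa m(1+\alpha s)\le2\alpha\kappa ms$.

(b) The function $f(y):=yu'(y)-u(y)$ has derivative $-yA(y)u'(y)$, so it is non-increasing on $[c,\infty)$. For $0<y\le c$, Assumption 4 gives $yA(y)\le\int_0^yA\le\ln(1/m)$. The bound $yA(y)\le\ln(1/m)$ is trivial for $y\le0$. For all $y$, therefore,

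$$f(y)\le f(c)+\ln(1/m)\,(u(c)-u(y))_+.$$

Taking expectations and using (9),

$$s^2/\kappa\le cm+mT\ln(1/m)\le sm\ln(e/m).$$

Since $m\le1$, we conclude that $sT/m\le s^2/m\le\kappa^2m\ln^2(e/m)\le2\kappa^2$.

(c) By (2), $\alpha L\ge\alpha\kappa e^{-\alpha L}\ge e^{-\alpha L}$, so $\alpha L\ge1/2$. Since $A\le\alpha$, also $\alpha\tau\ge1/2$. If $c=0$, then $s=T=0$, so assume $c>0$.

The function $y\mapsto yu'(y)-(1-cA(c))u(y)$ has derivative $u'(y)(cA(c)-yA(y))$. By Assumption 5, and because $yA(y)\le0$ for $y\le0$, it is maximized over $\mathbb R$ at $c$. Taking expectations and using (9) gives

$$s^2\le\kappa\,c\,u'(c). \tag{11}$$

As $c\le s$, we obtain $c\le\kappa m$. This implies $c\le L$ and, by (11), $s\le\kappa m$.

By (10), $T\le\int_c^su'/m$. On $[c,L]$ we have $A\ge A(L)$, hence $u'(y)/m\le e^{-A(L)(y-c)}$. The integral over $[c,L]$ is therefore at most $\tau$.

If $s>L$, the integral over $[L,s]$ is at most $su'(L)/m\le\kappa u'(L)=L$. This is at most $2\tau$ when $\nu:=LA(L)\le2$. When $\nu>2$, Assumption 5 gives $u'(y)\le m(L/y)^\nu$ for $y\ge L$, and the integral is at most $L/(\nu-1)\le2\tau$. $\square$

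*Upper bound.* Apply the lemma to the empirical law. If $\alpha\kappa\ge1$ and $n\ge C\gamma\alpha\kappa\ell$, part (a) gives $\gamma\ell/n\le m$. Under Assumptions 1–3, Theorem 1 then shows that, with probability at least $1-\delta$,

$$\Gamma\le C\left[\sqrt{\frac{sT}{m}\cdot\frac{\gamma\ell}{n}}+\frac{\gamma\kappa(1+\alpha T)\ell}{n}\right]. \tag{12}$$

In Theorem 2 this condition on $n$ holds because $\alpha\tau\ge1/2$. By part (c), the right side of (12) is at most $C(\varepsilon+\alpha\varepsilon^2)$, where $\varepsilon^2:=\gamma\kappa\tau\ell/n$. The hypothesis gives $\alpha\varepsilon\le1$, and the upper bound follows.

*Lower bound.* Let $F_\pi$ be the market in which $Z=-1$ with probability $\pi$ and $Z=1$ otherwise. Let $\hat\pi$ be the observed frequency of $-1$, and write $\psi(\pi):=\mathrm{CE}(\hat q;F_\pi)$. The in-sample CE is $\psi(\hat\pi)$. Put $\bar\pi:=\tau/(8\gamma\kappa)\le1/8$.

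Suppose that $\hat\pi\le\bar\pi$. Then $J_n'(L)\le0$, while

$$J_n'(L-\tau/4)\ge u'(L)-2\gamma\bar\pi-\frac{L-\tau/4}{\kappa}=0.$$

So $L-\tau/4\le\theta_n\le L$, and $\psi$ is decreasing. For $\pi\le\bar\pi$,

$$u(\psi(\pi))\ge u(L-\tau/4)-2\gamma L\bar\pi=u(L-\tau/4)-\frac\tau4u'(L)\ge u(L-\tau/2).$$

On $[L/2,L]$, Assumption 5 gives $A\le2A(L)\le2/\tau$. Hence $u'(\psi(\pi))\le eu'(L)=eL/\kappa$. Also $u(\theta_n)-u(-\theta_n)\ge\theta_n\ge3L/4$. By concavity, for $\pi_0<\pi_1\le\bar\pi$,

$$\psi(\pi_0)-\psi(\pi_1)\ge\frac{(\pi_1-\pi_0)\,3L/4}{eL/\kappa}\ge\frac{\kappa(\pi_1-\pi_0)}4. \tag{13}$$

Choose

$$\pi_0:=\lfloor n\bar\pi/2\rfloor/n,\qquad\pi_1:=\pi_0+\epsilon_0\sqrt{\pi_0\ell/n},$$

where $\epsilon_0\le1$ is a small absolute constant. The hypothesis on $n$ and $\alpha\tau\ge1/2$ ensure that $n\pi_0\ge\ell$. Thus $\pi_0\ge\bar\pi/4$ and $\pi_1\le\bar\pi$, and the right side of (13) is at least the left side of (3).

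The Kullback–Leibler divergence of the sample law under $F_{\pi_0}$ from that under $F_{\pi_1}$ is at most

$$\frac{n(\pi_1-\pi_0)^2}{\pi_1(1-\pi_1)}\le2\epsilon_0^2\ell.$$

The binary divergence satisfies $\mathrm{kl}(1/3,\delta)\ge\ell/C$, since its ratio to $\ell$ is continuous and positive on $(0,1/4]$ and tends to $1/3$ at zero. By the data-processing inequality, we can fix $\epsilon_0$ so that any event of probability at most $\delta$ under $F_{\pi_1}$ has probability at most $1/3$ under $F_{\pi_0}$.

For any certificate, $\{\underline{\mathrm{CE}}>\psi(\pi_1)\}$ is such an event. A binomial variable with an integer mean has that mean as a median. Under $F_{\pi_0}$, with probability at least $1/2-1/3$, we therefore have both $\hat\pi\le\pi_0$ and $\underline{\mathrm{CE}}\le\psi(\pi_1)$. Together with (13), this proves the last statement of the theorem.

Finally, take $\underline{\mathrm{CE}}=\psi(\hat\pi)-G_n(\delta)$. On the same event,

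$$G_n(\delta)\ge\psi(\hat\pi)-\psi(\pi_1)\ge\psi(\pi_0)-\psi(\pi_1).\qquad\square$$

### 9.3. *Proof of Theorem 3*

Use (6) with $P$ in place of $P_N$, so that the linear term vanishes. On the event (8), inequality (7) gives

$$u(\mathrm{CE}(\hat q;F))\ge J(\theta_n)\ge J(\theta_*)-C\omega.$$

Let $c_\lambda:=u^{-1}(J(\theta_*))$, and apply Lemma 9.2 to the true law of $Z$. Then $0\le c_\lambda\le c$ and $\mu\le m(2+3\alpha\tau)\le7\alpha\tau m$. By concavity,

$$c_\lambda-\mathrm{CE}(\hat q;F)\le\frac{C\omega}{u'(c_\lambda)}\le\frac{C\omega}m\le\frac{C\alpha\gamma\kappa\tau\ell}n.$$

For every $q$ we have $u(c_\lambda)\ge u(\mathrm{CE}(q;F))-\lambda\|q\|_2^2$. Concavity again gives $\mathrm{CE}(q;F)-c_\lambda\le\lambda\|q\|_2^2/u'(\mathrm{CE}(q;F))$. Adding the two bounds proves the theorem. $\square$

### 9.4. *Proof of Corollary 1*

Assumptions 4 and 5 together make $A$ continuous on $(0,\infty)$. The function $\kappa\tau(\kappa)$ is therefore continuous and increases from $0$ to $\infty$.

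If $\kappa\tau=o(n)$, apply the upper bound of Theorem 2 with $\max\{\kappa,1/\alpha\}$ in place of $\kappa$, for each fixed $\delta$.

Otherwise $\kappa\tau\ge\varepsilon n$ along a subsequence, for some $\varepsilon>0$ that we may take as small as we wish. Decrease $\kappa$ until equality holds. For large $n$ in the subsequence, Theorem 2 applies with $\delta=1/4$ and bounds $G_n(1/4)$ away from zero. $\square$

### 9.5. *Proof of Theorem 4*

*Sufficiency.* In (i), the bound of Bazier-Matte and Delage recalled in Section 2 tends to zero. By their Lemma 10.5, the in-sample CE is at most $\kappa$. The divisor is thus bounded below when $\kappa$ is bounded.

In (ii), we may take $\kappa=Kn^{1/3}$ for a constant $K$. The second term of (12) is then $O(\kappa^2/n)$. If $\inf u'>0$, then $sT/m=O(\kappa^2)$. Otherwise $u$ is sublinear, and $s^2\le2\kappa u(s)$ forces $s=o(\kappa)$ uniformly over samples. Lemma 9.2(a) then gives $sT/m\le\kappa s(1+\alpha s)=o(\kappa^3)$. In both cases (12) tends to zero.

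In (iii), we may assume $\alpha\kappa\ge1$. Then (12) and Lemma 9.2(b) give a bound of order $\kappa/\sqrt n+\kappa^2/n$.

*Necessity.* For (iii), apply Corollary 1 to $u(y)=y$.

For (i) and (ii), we use a utility whose slope falls quickly from $a$ to $b$. One outcome drives the position at the high slope, while the CE lies where the slope is low.

**Lemma 9.3.** *There is an absolute constant $C_0$ with the following property. Let $0<2b\le a\le1$ and $nb\ge C_0$, and put $y_0:=\kappa a/32$ and $\beta:=128/(b\kappa)$. Suppose that $u$ is differentiable, satisfies Assumption 2, equals $y$ for $y\le0$, and has*

$$u'(y)=\max\{ae^{-\beta(y-y_0)},\,b\}\qquad\text{on }[y_0,2y_0]. \tag{14}$$

*Then in some market without linear arbitrage, $\Gamma\ge\kappa a/(200\sqrt{nb})$ with probability at least $1/25$.*

*Proof.* Put $\pi:=b/132$. Let $Z$ equal $1$, $1/2$ and $-1$ with probabilities $1/2$, $1/2-\pi$ and $\pi$. Denote the observed frequencies by $f_1$, $f_2$ and $\hat\pi$, and consider the event

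$$\hat\pi\le\pi-\sqrt{\pi/n},\qquad f_1\ge1/2,\qquad f_2\ge1/4.$$

For large $C_0$, the first condition has probability at least $0.15$ by the Berry–Esseen theorem. Given any such $\hat\pi$, the count $nf_1$ is binomial with mean at least $n/2$ and success probability in $[0.5,0.51]$. By the same theorem, the second condition then has probability at least $1/3$. The third fails with probability at most $0.01$ by Hoeffding's inequality. The event thus has probability at least $1/25$, and we work on it.

We have $J_n'(2y_0)\ge a/8-\pi-a/16>0$, so $\theta_n\ge2y_0$. The optimality condition then gives $\theta_n\le\kappa u'(y_0)=32y_0$.

The slope in (14) reaches $b$ at $y_1:=y_0+\ln(a/b)/\beta\le5y_0/4$. Moreover $u(y_1)-u(y_0)\le a/\beta=by_0/4$. Since $u(2y_0)\ge u(y_0)+by_0$ and $u(y_0)\le y_0$,

$$Pu(\theta_nZ)\ge u(y_0)+\frac{by_0}2-33\pi y_0=u(y_0)+\frac{by_0}4\ge u(y_1).$$

The marginal utility at the out-of-sample CE is therefore at most $b$. On the other hand,

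$$(P_n-P)u(\theta_nZ)=\big(f_1-\tfrac12\big)\big(u(\theta_n)-u(\theta_n/2)\big)+(\pi-\hat\pi)\big(u(\theta_n/2)+\theta_n\big)\ge2y_0\sqrt{\pi/n}.$$

By concavity, $\Gamma\ge2y_0\sqrt{\pi/n}/b\ge\kappa a/(200\sqrt{nb})$. $\square$

Write $\kappa_n$ for the value of $\kappa$ in the given design. We construct $u$ in stages, starting from $u(y)=y$ on $(-\infty,0]$. Suppose it is defined up to a point $x$, with $u'(x)=a$. Choose a sample size $n$, a number $\kappa\le\kappa_n$ and a slope $b$ as follows.

- In case (i), $\kappa_n\to\infty$ along a subsequence. Take $n$ in that subsequence, $\kappa=\kappa_n$ and $b=C_0/n$.
- In case (ii), fix $K$ with $aK^{3/2}\ge200\sqrt{128}$. Infinitely many $n$ satisfy $\kappa_n\ge Kn^{1/3}$. Take one of them, $\kappa=Kn^{1/3}$ and $b=128/\kappa$, so that $\beta=1$.

In either case, we can take $n$ larger than all earlier choices and so large that

$$y_0>x+1,\qquad2b\le a,\qquad nb\ge C_0,\qquad\kappa a\ge200\sqrt{nb}.$$

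Extend $u'$ by the constant $a$ on $[x,y_0]$ and by (14) on $[y_0,2y_0]$. Then repeat from the point $2y_0$, where the slope is $b$.

The resulting utility is concave, strictly increasing, continuously differentiable and $1$-Lipschitz. It is sublinear because the slope at least halves at each stage. In case (ii) it satisfies Assumption 3 with $\alpha=1$. By Lemma 9.3, $\sup_F\mathbb P(\Gamma\ge1)\ge1/25$ for infinitely many $n$. $\square$

### 9.6. *Proof of Theorem 5*

Put $s_0:=\sqrt{\kappa/(e\alpha)}$. Let $\tilde u$ equal $u$ on $[-s_0,\infty)$ and follow its tangent line below $-s_0$. Both utilities satisfy $yu'(y)\le1/(e\alpha)$ for all $y$. By (9), both maximizers have norm at most $s_0$, and the two objectives agree on that ball. The two utilities therefore give the same policy and the same CEs.

The utility $\tilde u$ satisfies Assumptions 2–5 with $\gamma=e^{\alpha s_0}$ and $\tau\le1/\alpha$. To prove safety, we may take $\alpha\kappa=(1-\varepsilon)^2e\ln^2n$ for some $\varepsilon\in(0,1)$. Then $\gamma=n^{1-\varepsilon}$, so $\gamma\kappa\tau/n\to0$. Theorem 2 gives $G_n(\delta)\to0$ for every $\delta$.

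For the converse, we may take $\alpha\kappa=e\ln^2n$ and $n\ge3$. Let $Z=-1$ with probability $1/n$, and $Z=1/\ln n$ otherwise. With probability $(1-1/n)^n\ge1/4$, the value $-1$ is never observed. The optimality condition is then

$$\theta=\frac{\kappa}{\ln n}\,e^{-\alpha\theta/\ln n},$$

whose solution is $\theta_n=(\ln n)/\alpha$. The in-sample CE equals $1/\alpha$. Since $Pe^{-\alpha\theta_nZ}\ge e^{\alpha\theta_n}/n=1$, the out-of-sample CE is at most $0$. Hence $\Gamma\ge1/\alpha$ with probability at least $1/4$. $\square$
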